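\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}

\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\newcommand*{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EEE}{\mathcal{E}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\GGG}{\mathcal{G}}

\title{Decomposing every exchangeability martingale\\
  into concept shift and label shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  An exchangeability martingale gathers evidence against the IID assumption online,
  but it does not say what has changed.
  Vovk constructed special exchangeability martingales that are products
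  of a factor detecting concept shift and a factor detecting label shift.
  This note decomposes all of them.
  The running maximum $s$ of any nonnegative exchangeability martingale,
  or of any other anytime-valid measure of evidence,
  becomes such a product after division by $\pi^2(6+\ln s)^2$.
  The factors need not be martingales, but both satisfy Ville's inequality,
  the first one under arbitrary label shift.
  The loss involves neither the number of observations nor the observation space,
  and its order $\ln^2 s$ is optimal, already for binary objects and labels.
  For an alarm with a fixed threshold there is no loss.
  We also extend Vovk's theorem on interleaved p-values to conformity measures with feedback,
  and show that even the extended method can lose a factor
  exponential in the number of observations.
\end{abstract}

\section{Introduction}

Suppose that labelled observations $(X_1,Y_1),(X_2,Y_2),\dots$ arrive one by one
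and that we monitor the assumption that they are IID.
The usual tool is an \emph{exchangeability martingale},
a nonnegative process that starts from 1
and is a martingale whenever the observations are exchangeable.
Conformal prediction supplies many such processes \cite{Vovk:2021,ALRW},
and there are other online tests as well \cite{RRLK,Saha/Ramdas}.

When the martingale becomes large, we want to know why.
Perhaps only the frequencies of the classes have changed (\emph{label shift}),
or perhaps objects of a given class have started to look different (\emph{concept shift}).
Vovk \cite[Section~1]{Vovk:shift} describes as the ideal
a decomposition of the evidence found by an exchangeability martingale into these two parts.
His main theorem gives two jointly independent streams of conformal p-values,
one for each kind of shift.
Gambling against them separately and multiplying the two capitals
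produces a martingale that is decomposable by construction.
The theorem does not apply to a martingale obtained in any other way,
not even to an ordinary conformal martingale.

This note determines, up to a constant factor,
how closely the ideal can be approached in general.
Evidence of size $s$ can always be split into evidence for concept shift and evidence for label shift,
at all times simultaneously, at the cost of a factor $\pi^2(6+\ln s)^2$
(Theorem~\ref{thm:main}).
For some martingales the cost exceeds $(\ln^2 s)/100$ (Theorem~\ref{thm:lower}).
By contrast, there is an ordinary conformal martingale that, on suitable data,
outgrows each of Vovk's products by a factor of at least $(4/3-o(1))^n$ after $n$ observations,
while our decomposition loses only $O(n^2\ln^2n)$ (Proposition~\ref{prop:gap}).
The general results are stated in Section~\ref{sec:theory} and proved in the appendices,
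and Section~\ref{sec:examples} is devoted to examples.

Apart from \cite{Vovk:shift}, the closest results that I know of concern batch testing.
For a fixed sample size, an e-variable is the product
of its conditional expectation given a sufficient statistic and a conditional e-variable
\cite[Theorem~14]{Vovk:nonalg}; see also \cite[Theorems~1 and~2]{deRoos}.
This is a relative of van Lambalgen's theorem in the algorithmic theory of randomness
(see, e.g., \cite{BST}).
A version for p-values \cite[Corollary~10]{Vovk:nonalg}
loses a factor $s^{\kappa}/\kappa$, with $\kappa\in(0,1)$ fixed in advance.
We borrow the idea of conditioning, but it cannot simply be repeated at each step:
the relevant sufficient statistics do not form a filtration,
and conditioning can destroy validity over time (cf.\ \cite[Appendix~A.4]{deRoos}).
A union bound over time would make the loss grow with $n$ even when the evidence stays fixed.
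Later work on conformal martingales treats other groups of symmetries \cite{Lardy}
and the efficiency of change detection \cite{BR};
I am not aware of any that decomposes a given martingale.

\section{Theory}
\label{sec:theory}

The setting is that of \cite{Vovk:shift}.
Objects come from a measurable space $\mathbf{X}$, labels from a finite set $\mathbf{Y}$,
and the observations $Z_n=(X_n,Y_n)$ from $\mathbf{Z}:=\mathbf{X}\times\mathbf{Y}$.
All random numbers that we use are coordinates of a random element $\tau$
that is uniform in $[0,1]^{\infty}$ and independent of the observations.

Let $\Sigma(y_1,\dots,y_n)$ be the group of \emph{label-preserving} permutations,
i.e., permutations $\sigma$ of $\{1,\dots,n\}$ with $y_{\sigma(i)}=y_i$ for all $i$.
The distribution of the observations is \emph{label-conditional exchangeable}
if, for all $n$ and $y_1,\dots,y_n$, the measure
\[
  \Prob\bigl(Y_1=y_1,\dots,Y_n=y_n,\ (X_1,\dots,X_n)\in\cdot\,\bigr)
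\]
is invariant under $\Sigma(y_1,\dots,y_n)$.
This is the hypothesis of no concept shift.
It follows from exchangeability and puts no restrictions on the sequence of labels.

We begin with Vovk's construction.
A \emph{conformity measure} is a measurable rule, commuting with permutations,
that assigns real scores $\alpha_1,\dots,\alpha_n$ to $z_1,\dots,z_n$.
It is a \emph{label conformity measure} if observations with equal labels always get equal scores.
Let $\alpha_i$ and $\alpha'_i$ be the scores assigned to $Z_1,\dots,Z_n$
by a conformity measure and by a label conformity measure, respectively, and set
\begin{align}
  P_n
  &:=
  \frac{|\{i:Y_i=Y_n,\ \alpha_i<\alpha_n\}|+\tau_n|\{i:Y_i=Y_n,\ \alpha_i=\alpha_n\}|}
       {|\{i:Y_i=Y_n\}|},
  \label{eq:P}\\
  P'_n
  &:=
  \frac{|\{i:\alpha'_i<\alpha'_n\}|+\tau'_n|\{i:\alpha'_i=\alpha'_n\}|}{n},
  \label{eq:P-prime}
\end{align}
where $i\le n$ and $\tau=(\tau_1,\tau'_1,\tau_2,\tau'_2,\dots)$.
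Vovk's theorem \cite[Theorem~2]{Vovk:shift} says that, under exchangeability,
\[
  W_n:=(P_1,P'_1,\dots,P_n,P'_n)
\]
is uniform in $[0,1]^{2n}$ for every $n$.
A \emph{betting martingale} is a nonnegative measurable function $F$
on finite sequences in $[0,1]$ that equals 1 on the empty sequence
and satisfies $\int_0^1F(w,u)\dd u=F(w)$.
Vovk's decomposable exchangeability martingales \cite[Corollary~3]{Vovk:shift} are the products
\begin{equation}\label{eq:product}
  F(P_1,\dots,P_n)\,F'(P'_1,\dots,P'_n),
\end{equation}
where $F$ and $F'$ are betting martingales.

In his theorem the conformity measures are fixed in advance, which is not necessary.
Let us say that they are chosen \emph{with feedback}
if the two measures used at step $n$ may depend, in a jointly measurable way, on $W_{n-1}$.

\begin{proposition}\label{prop:feedback}
  If the observations are exchangeable,
  $W_n$ is uniform in $[0,1]^{2n}$ for every $n$
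  even when the conformity measures are chosen with feedback.
\end{proposition}

The proof is in Appendix~\ref{app:feedback}.
We will see in Section~\ref{sec:examples} that this extension
is still far too narrow to capture the evidence found by a general martingale.
So we now describe the two factors by their properties rather than by the way they are computed.

A \emph{process} is a sequence $S$ of measurable functions
$S_n:\mathbf{Z}^n\times[0,1]^{\infty}\to[0,\infty)$, $n\ge1$;
we also write $S_n$ for the random variable $S_n(Z_1,\dots,Z_n,\tau)$.
It is \emph{valid} under a distribution of the observations
if it satisfies Ville's inequality,
\begin{equation}\label{eq:Ville}
  \Prob(\exists n:S_n\ge c)\le1/c
  \quad\text{for all }c>0.
\end{equation}
An \emph{exchangeability martingale} is a process that, with $S_0:=1$,
is a martingale in its own filtration under every exchangeable distribution.
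It is valid under all such distributions,
and so are e-processes and reciprocals of anytime-valid p-values for exchangeability.

A process is \emph{label-invariant} if its value at step $n$
is unchanged by label-preserving permutations of the first $n$ observations.
Such a process sees the order of the labels and the multiset of the observations,
but it does not see the order of the objects within a class.
Our two kinds of factors are:
\begin{itemize}
\item
  a \emph{concept process} is a process
  that is valid under every label-conditional exchangeable distribution;
\item
  a \emph{label process} is a label-invariant process
  that is valid under every exchangeable distribution.
\end{itemize}

\begin{remark}
  The first factor in \eqref{eq:product}, without feedback, is a concept process
  \cite[Proposition~1]{Vovk:shift}.
  We ask less of our factors than \cite{Vovk:shift} does
  in that we require \eqref{eq:Ville} instead of the martingale property.
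  We ask more in that the second factor in \eqref{eq:product} need not be label-invariant,
  since it can depend on the order of the objects through the earlier p-values.
  Both kinds of label factor may look at the multiset of the observations,
  and Section~\ref{sec:examples} shows that this is unavoidable.
\end{remark}

Set $S^*_n:=\max(1,S_1,\dots,S_n)$ and
\[
  g(s):=\frac{s}{\pi^2(6+\ln s)^2},
  \qquad s\ge1.
\]
The function $g$ is increasing.
The following is our main result; it is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
  Let $S$ be an exchangeability martingale
  or, more generally, any process that is valid under every exchangeable distribution.
  There exist a concept process $C$ and a label process $L$ such that, identically,
  \[
    C_nL_n=g(S^*_n),
    \qquad n=1,2,\dots.
  \]
  Moreover, $L$ is valid under every label-conditional exchangeable distribution
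  under which $S$ is valid.
\end{theorem}

Since $C_nL_n\le S^*_n$, the product is itself valid under exchangeability, as \eqref{eq:product} is.

The factors are explicit and use $S$ only as a black box.
For a process $F$, let $\overline F$ be the label-invariant process
\begin{equation}\label{eq:average}
  \overline F_n(z_1,\dots,z_n,\tau)
  :=
  \frac{1}{|\Sigma(y_1,\dots,y_n)|}
  \sum_{\sigma\in\Sigma(y_1,\dots,y_n)}
  F_n(z_{\sigma(1)},\dots,z_{\sigma(n)},\tau).
\end{equation}
For $\ell\ge0$ and $u\in\R$, put
\begin{equation}\label{eq:f}
  f_\ell(u)
  :=
  \begin{cases}
    \pi(u+6)\,e^{u-\ell}\sqrt{\dfrac{\ell+4}{u-\ell+2}} & \text{if }u\ge\ell-1,\\[2mm]
    0 & \text{otherwise}.
  \end{cases}
\end{equation}
With $U_n:=\ln g(S^*_n)$ and $F^\ell_n:=f_\ell(U_n)$, we take
\begin{equation}\label{eq:factors}
  \Lambda_n:=\inf\bigl\{\ell\ge0:\overline{F^\ell}_n\le1\bigr\},
  \qquad
  L_n:=e^{\Lambda_n},
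  \qquad
  C_n:=e^{U_n-\Lambda_n}.
\end{equation}
In words, we rerun $S$ on all reshufflings of the objects within their classes.
The evidence that survives is attributed to the labels, and the remainder to concept shift.

The next theorem, proved in Appendix~\ref{app:lower},
shows that no decomposition does essentially better,
even if it is randomized and tailored to the martingale.

\begin{theorem}\label{thm:lower}
  Let $\mathbf{X}=\mathbf{Y}=\{0,1\}$.
  For every $s_0>1$ there is an exchangeability martingale $S$, not using $\tau$,
  with the following property.
  For every concept process $C$ and every label process $L$, there is $n$ such that the event
  \[
    S_n\ge s_0
    \quad\text{and}\quad
    C_nL_n<\frac{100\,S_n}{\ln^2S_n}
  \]
  has positive probability under some label-conditional exchangeable distribution.
\end{theorem}

Thus a perfect decomposition is impossible in general,
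and $g$ in Theorem~\ref{thm:main} cannot be replaced by any increasing function
that is at least $100s/\ln^2s$ for all large $s$.

The loss comes entirely from treating all amounts of evidence at once.
If we only want to explain an alarm raised at a threshold chosen beforehand, it disappears.

\begin{proposition}\label{prop:alarm}
  Let $S$ be as in Theorem~\ref{thm:main}, let $s>1$, and set $F_n:=1_{\{S^*_n\ge s\}}$.
  Then $C_n:=F_n/\overline F_n$ (with $0/0:=0$) is a concept process,
  $L_n:=s\overline F_n$ is a label process,
  and $C_nL_n=s$ whenever $S^*_n\ge s$.
\end{proposition}

In particular, once an alarm has been raised,
the fraction of reshufflings within classes on which it would have been raised by now
is an anytime-valid p-value for the hypothesis of no concept shift.
See Appendix~\ref{app:main} for the proof.

\section{Examples}
\label{sec:examples}

To see the size of the loss, consider the conformal martingale
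for the USPS dataset in \cite{Vovk:2021},
which is the non-decomposable benchmark of \cite{Vovk:shift}.
Its final value exceeds $10^{18}$.
At $s=10^{18}$ the divisor $\pi^2(6+\ln s)^2$ is below $2.3\times10^4$,
so the product of the two factors in Theorem~\ref{thm:main} exceeds $4\times10^{13}$.
(I have not computed the individual factors.)

On that dataset Vovk's products beat the benchmark.
One might hope that any conformal martingale can be matched by a well-chosen product,
but this is not so.
Let $\mathbf{X}=\R$ and $\mathbf{Y}=\{0,1\}$.
Take the ordinary conformal p-values,
i.e., \eqref{eq:P-prime} with the scores $-x_i$ in place of $\alpha'_i$,
and feed them into the betting martingale $\prod_{k\le n}k1_{\{u_k\le1/k\}}$.
Call the resulting conformal martingale $S$.

\begin{proposition}\label{prop:gap}
  Suppose $X_n=n$ and the labels are IID with $\Prob(Y_n=1)=1/4$.
  Then $S_n=n!$, and so the factors of Theorem~\ref{thm:main} satisfy
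  $S_n/(C_nL_n)=O(n^2\ln^2n)$.
  On the other hand, let $W_n$ be given by \eqref{eq:P}--\eqref{eq:P-prime},
  possibly with feedback, and let $M_n:=F(W_n)$ for any betting martingale $F$.
  Then
  \[
    \limsup_{n\to\infty}\,(M_n/S_n)^{1/n}\le3/4
    \quad\text{almost surely}.
  \]
  In particular, this is true of every product \eqref{eq:product}.
\end{proposition}

\begin{proof}
  The newest observation has the strictly smallest score $-X_n$.
  Its ordinary p-value is therefore at most $1/n$, and $S_n=n!$.

  Let $\FFF_{n-1}$ be generated by $Z_i,\tau_i,\tau'_i$, $i<n$,
  and set $m_y:=1+|\{i<n:Y_i=y\}|$.
  Given $\FFF_{n-1}$ and $Y_n=y$, the pair $(P_n,P'_n)$ is uniform in a rectangle
  $I_y\times I'_y$ with $|I_y|\ge1/m_y$ and $|I'_y|\ge m_y/n$.
  Let $\phi_y$ be its density.
  Any two intervals satisfy $|I\cap J|/(|I||J|)\le1/\max(|I|,|J|)$, and so
  \[
    \int\phi_y\phi_{y'}\le n\,\frac{\min(m_y,m_{y'})}{\max(m_y,m_{y'})}.
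  \]
  Hence the density $\phi=\frac34\phi_0+\frac14\phi_1$ of $(P_n,P'_n)$ given $\FFF_{n-1}$ satisfies
  \[
    \int\phi^2\le n\rho_n,
    \qquad
    \rho_n:=\frac58+\frac38\cdot\frac{\min(m_0,m_1)}{\max(m_0,m_1)}.
  \]
  By the Cauchy--Schwarz inequality,
  \[
    \Expect\bigl(\sqrt{M_n}\mid\FFF_{n-1}\bigr)
    =
    \int\phi\,\sqrt{F(W_{n-1},\cdot,\cdot)}
    \le
    \sqrt{n\rho_nM_{n-1}}.
  \]
  As $\rho_n$ is $\FFF_{n-1}$-measurable,
  $\sqrt{M_n/(n!\,\rho_1\cdots\rho_n)}$ is a nonnegative supermartingale
  and so is almost surely bounded.
  Finally, $\rho_n\to3/4$ almost surely by the law of large numbers.
\end{proof}

Our next example shows why a label factor must be allowed to see the multiset of the observations.
Let $\xi$ be a sequence of independent fair bits,
let every object $X_n$ be $\xi$ itself, and let $Y_n$ be the $n$th bit of $\xi$.
These observations are label-conditional exchangeable and their labels are IID.
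So every concept process, and every label process that ignores the objects,
is almost surely bounded.
Now bet on pairs, in the manner of \cite{Saha/Ramdas}.
At each step $2k+1\ge3$ with $Y_{2k}\ne Y_{2k+1}$,
double the capital if $Y_{2k}$ is the $2k$th bit of $X_1$, and lose it otherwise.
Swapping $Z_{2k}$ and $Z_{2k+1}$ shows that this is an exchangeability martingale,
and on our data it tends to infinity almost surely.

\begin{remark}
  When $d:=|\mathbf{Z}|$ is finite, the multiset accounts for at most a polynomial factor.
  Namely, every label process satisfies
  \[
    \Prob(L_n\ge c)\le(n+1)^{2d}/c
  \]
  as soon as the labels are exchangeable, whatever the objects do.
  Indeed, $L_n$ is a function of the label sequence, the multiset $\beta$ of the observations, and $\tau$.
  The IID distribution whose marginal is the empirical distribution of $\beta$
  produces $\beta$ with probability at least $(n+1)^{-d}$ \cite[Theorem~11.1.4]{CT}.
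  So $L_n\ge c$ has probability at most $(n+1)^d/c$ for a uniformly random ordering of $\beta$.
  Exchangeable labels are uniformly ordered given their counts,
  and a union bound over the at most $(n+1)^d$ multisets gives the claim.
  Exponential growth of $L$ then indicates label shift in the literal sense.
\end{remark}

\section{Conclusion}

Decomposability does not have to be built into an online test of exchangeability.
We can use whichever test we like and split its evidence afterwards,
and the worst-case price for evidence $s$ has the exact order $\ln^2s$.
By the last statement of Theorem~\ref{thm:main},
the same construction works for other null hypotheses about the labels,
such as a Markov model combined with label-conditional exchangeability.
If e-processes are preferred to \eqref{eq:Ville},
each factor can be passed through an adjuster \cite{SSVV,Choe/Ramdas}
at a further polylogarithmic cost.

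Several questions are left open.
The best constant in front of $\ln^2s$ is only located between $1/100$ and $\pi^2$.
The martingales in Theorem~\ref{thm:lower} are not obtained from conformal p-values,
and conformal martingales might admit a smaller loss.
Finally, \eqref{eq:average} averages over a very large group,
and I do not know how to compute the factors efficiently for the martingales used in practice.

\appendix
\section{Proofs of Theorem~\protect\ref{thm:main} and Proposition~\protect\ref{prop:alarm}}
\label{app:main}

The idea is to read time backwards.
The groups of label-preserving permutations grow with $n$,
so the \emph{last} step at which a label-invariant process visits a given set
behaves like a stopping time.
For an increasing process, the last of several steps is also the one with the largest value,
and so a single stopping time controls all the visits.

\begin{lemma}\label{lem:backward}
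  Let the observations be label-conditional exchangeable,
  and let $F$ be a process with $F_1\le F_2\le\cdots$.
  For all $N\ge1$ and $\lambda>0$,
  \begin{gather}
    \Prob\bigl(\exists n\le N:\overline F_n\ge\lambda\bigr)\le\Expect(F_N)/\lambda,
    \label{eq:up}\\
    \Expect\max\bigl\{F_n:n\le N,\ \overline F_n\le\lambda\bigr\}\le\lambda,
    \label{eq:down}
  \end{gather}
  where $\max\emptyset:=0$.
\end{lemma}

Inequality \eqref{eq:up} is a form of the maximal inequality for reverse martingales,
whose use in sequential inference is developed in \cite{Manole/Ramdas}.
For indicators, \eqref{eq:down} is a reverse-time counterpart of a known property
of the infimum of Az\'ema's supermartingale (cf.\ \cite{NY}).

\begin{proof}
  For a Borel set $B$, let $T$ be the largest $n\le N$ with $\overline F_n\in B$,
  and $T:=0$ if there is none.
  Fix $1\le n\le N$, labels $y=(y_1,\dots,y_N)$, and $\sigma\in\Sigma(y_1,\dots,y_n)$.
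  Extended by the identity, $\sigma$ belongs to $\Sigma(y_1,\dots,y_m)$ for $n\le m\le N$.
  On the event $\{(Y_1,\dots,Y_N)=y\}$ it therefore preserves $\overline F_n,\dots,\overline F_N$,
  and hence $1_{\{T=n\}}$.
  It also preserves the distribution of $(Z_1,\dots,Z_N,\tau)$ restricted to that event.
  Averaging over $\sigma$ and summing over $y$, we obtain
  $\Expect(F_n1_{\{T=n\}})=\Expect(\overline F_n1_{\{T=n\}})$.
  Summing over $n$ gives
  \begin{equation}\label{eq:stopping}
    \Expect\bigl(F_T1_{\{T\ge1\}}\bigr)=\Expect\bigl(\overline F_T1_{\{T\ge1\}}\bigr).
  \end{equation}
  For $B=[\lambda,\infty)$, the left-hand side of \eqref{eq:stopping} is at most $\Expect(F_N)$
  and the right-hand side is at least $\lambda\Prob(T\ge1)$; this is \eqref{eq:up}.
  For $B=[0,\lambda]$, the left-hand side is the expectation in \eqref{eq:down}
  and the right-hand side is at most $\lambda$.
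\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alarm}]
  If $F_n=1$, then $\overline F_n>0$ and $C_nL_n=s$.
  Under exchangeability $\Expect(F_N)\le1/s$,
  and \eqref{eq:up} with $\lambda=c/s$ gives $\Prob(\exists n\le N:L_n\ge c)\le1/c$.
  The inequality $C_n\ge c$ means that $F_n=1$ and $\overline F_n\le1/c$.
  So, under label-conditional exchangeability,
  \eqref{eq:down} gives $\Prob(\exists n\le N:C_n\ge c)\le1/c$.
  It remains to let $N\to\infty$.
\end{proof}

For Theorem~\ref{thm:main} we apply Lemma~\ref{lem:backward} to all the processes $F^\ell$.
The square roots in \eqref{eq:f} are the weights from a classical proof of Hilbert's inequality
\cite[Chapter~IX]{HLP}.
The substitution $x=bv^2$ shows that, for $b>0$ and $t\ge0$,
\begin{equation}\label{eq:integrals}
  \int_t^\infty\sqrt{\frac bx}\,\frac{\dd x}{x+b}=\pi-2\arctan\sqrt{\frac tb},
  \qquad
  \int_0^\infty\sqrt{\frac bx}\,\frac{\dd x}{(x+b)^2}=\frac{\pi}{2b}.
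\end{equation}
We will also use the inequality $\arctan v\ge\pi v/4$ for $v\in[0,1]$.

In the region $u\ge\ell-1$ we have
\begin{align*}
  \frac{\partial\ln f_\ell(u)}{\partial u}
  &=\frac1{u+6}+1-\frac1{2(u-\ell+2)}>0,\\
  \frac{\partial\ln f_\ell(u)}{\partial\ell}
  &=-1+\frac1{2(\ell+4)}+\frac1{2(u-\ell+2)}<0,
\end{align*}
and outside it $f_\ell(u)=0$.
So $f_\ell(u)$ is nondecreasing in $u$ and nonincreasing in $\ell$.
Since $U_1\le U_2\le\cdots$, Lemma~\ref{lem:backward} applies to each $F^\ell$.
The finite average $\overline{F^\ell}_n$ is nonincreasing in $\ell$ and vanishes for large $\ell$.
Hence $\Lambda_n$ is finite, measurable, and label-invariant, and
\begin{equation}\label{eq:Lambda}
  0\le\ell<\Lambda_n\ \Longrightarrow\ \overline{F^\ell}_n>1,
  \qquad
  \ell>\Lambda_n\ \Longrightarrow\ \overline{F^\ell}_n\le1.
\end{equation}
The identity $C_nL_n=g(S^*_n)$ holds by \eqref{eq:factors},
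and the next two lemmas complete the proof of the theorem.

\begin{lemma}
  The process $L$ is valid under every label-conditional exchangeable distribution
  under which $S$ is valid.
\end{lemma}

\begin{proof}
  Fix $N$.
  If $U_N\ge u\ge-1$, then $\ln S^*_N\ge U_N\ge u$, and so
  \[
    S^*_N=\pi^2(6+\ln S^*_N)^2e^{U_N}\ge\pi^2(u+6)^2e^u>1.
  \]
  The validity of $S$ gives
  \[
    \Prob(U_N\ge u)\le H(u):=\frac{e^{-u}}{\pi^2(u+6)^2},
    \qquad u\ge-1.
  \]
  Each set $\{f_\ell>v\}$, $v\ge0$, is a half-line contained in $[-1,\infty)$.
  So $U_N$ falls into it with probability at most the integral of $-H'$ over it.
  Integrate over $v$, and substitute $x=u-\ell+2$ and $b=\ell+4$, so that $x+b=u+6$.
  Using \eqref{eq:integrals}, we get
  \begin{align*}
    \Expect(F^\ell_N)
    &\le\int_{\ell-1}^\infty f_\ell(u)\bigl(-H'(u)\bigr)\dd u
    =\frac{e^{-\ell}}{\pi}\int_1^\infty\sqrt{\frac bx}
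      \left(\frac1{x+b}+\frac2{(x+b)^2}\right)\dd x\\
    &\le\frac{e^{-\ell}}{\pi}\left(\pi-2\arctan\frac1{\sqrt b}+\frac\pi b\right)
    \le e^{-\ell}\left(1-\frac1{2\sqrt b}+\frac1b\right)
    \le e^{-\ell},
  \end{align*}
  where the last step uses $b\ge4$.
  Let $c>1$ and $0\le\ell<\ln c$.
  By \eqref{eq:Lambda} and \eqref{eq:up},
  \[
    \Prob(\exists n\le N:L_n\ge c)
    \le\Prob\bigl(\exists n\le N:\overline{F^\ell}_n\ge1\bigr)
    \le e^{-\ell}.
  \]
  Now let $\ell\uparrow\ln c$ and $N\to\infty$.
\end{proof}

\begin{lemma}
  The process $C$ is valid under every label-conditional exchangeable distribution.
\end{lemma}

\begin{proof}
  Fix $N$ and $c=e^\gamma>1$, and put $a:=\gamma+2$.
  For $\ell\ge0$ set
  \[
    M_\ell:=\max\bigl\{F^\ell_n:n\le N,\ \overline{F^\ell}_n\le1\bigr\},
    \qquad
    \nu(\ell):=\frac1{\pi(a+\ell+4)}\sqrt{\frac a{\ell+4}},
  \]
  and let $M:=\int_0^\infty M_\ell\,\nu(\ell)\dd\ell$.
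  By \eqref{eq:down}, $\Expect(M_\ell)\le1$.
  Tonelli's theorem, \eqref{eq:integrals}, and $a\ge2$ now give
  \begin{equation}\label{eq:EM}
    \Expect(M)
    \le1-\frac2\pi\arctan\frac2{\sqrt a}
    \le1-\frac2\pi\arctan\frac2a
    \le1-\frac1a.
  \end{equation}

  Consider an outcome on which $C_n\ge c$ for some $n\le N$,
  and write $t:=\Lambda_n$, so that $U_n\ge\gamma+t$.
  For $0<v\le a-1$, the second implication in \eqref{eq:Lambda} yields
  \[
    M_{t+v}\ge f_{t+v}(U_n)\ge f_{t+v}(\gamma+t)
    =\pi(a+t+4)\,e^{\gamma-v}\sqrt{\frac{t+v+4}{a-v}}.
  \]
  Therefore,
  \[
    M_{t+v}\,\nu(t+v)
    \ge e^{\gamma-v}\,\frac{a+t+4}{a+t+4+v}\sqrt{\frac a{a-v}}
    \ge c\,e^{-v}\left(1-\frac va\right),
  \]
  and on this outcome
  \[
    M\ge c\int_0^{a-1}e^{-v}\left(1-\frac va\right)\dd v=c\left(1-\frac1a\right).
  \]
  Markov's inequality and \eqref{eq:EM} give $\Prob(\exists n\le N:C_n\ge c)\le1/c$,
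  and we let $N\to\infty$.
\end{proof}

\section{Proof of Theorem~\protect\ref{thm:lower}}
\label{app:lower}

Informally, the martingale will have $K^2$ ways to win, indexed by pairs $(i,j)$.
Each requires a coincidence in the labels and a coincidence in the order of the objects.
The $K$ wins with the same $i$ compete for the budget of a concept process,
and the $K$ wins with the same $j$ compete for the budget of a label process.
Each factor thus loses about $K$, while the logarithm of the capital is only $O(K)$.

We start with the construction.
Let $K$ be a large power of 2; all asymptotic notation refers to $K\to\infty$
and is uniform in $i$ and $j$, which range over $\{1,\dots,K\}$.
Set
\[
  r:=K+\log_2K,
  \qquad
  \gamma_i:=2^{-i}/K,
  \qquad
  n_0:=K+2K^2,
  \qquad
  n_j:=2^jn_0.
\]
Call the positions $K+1,\dots,n_0$ the \emph{block}, and split them into $K^2$ consecutive pairs.
We extract random bits from the block by von Neumann's method \cite{vN}.
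A pair is \emph{discordant} if its two objects differ,
and $G$ is the event that at least $r$ pairs are discordant.
On $G$, let $V\in[0,1)$ be the number whose $r$ binary digits
are the first objects of the first $r$ discordant pairs.
Put
\[
  A_{ij}:=G\cap\left\{\frac{j-1}K\le V<\frac{j-1}K+\gamma_i\right\}.
\]
For each $i$, the events $A_{i1},\dots,A_{iK}$ are disjoint.

Swapping the two observations in one of the first $r$ discordant pairs
flips the corresponding digit of $V$ and no other.
Also, $A_{ij}$ allows exactly a fraction $\gamma_i$ of the $2^r$ values of $V$.
Hence, under label-conditional exchangeability,
\begin{equation}\label{eq:fraction}
  \Prob(E\cap A_{ij})=\gamma_i\Prob(E\cap G)
\end{equation}
for every event $E$ that depends on $\tau$ and finitely many observations,
forces all labels in the block to be 0, and is invariant under swaps within the pairs.

For a position $k\le n_j$ outside the block, let $B_{kj}$ be the event
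that $Y_k=1$ and all other labels among the first $n_j$ are 0.
Define the nested events $D_{0j}\supseteq D_{1j}\supseteq\dots\supseteq D_{Kj}$
and their weights by
\begin{align*}
  D_{ij}&:=\bigcup_{k=i}^K(B_{kj}\cap A_{kj}),
  &d_{ij}&:=\sum_{k=i}^K\gamma_k,\\
  D_{0j}&:=D_{1j}\cup\bigcup_{n_{j-1}<k\le n_j}(B_{kj}\cap G),
  &d_{0j}&:=d_{1j}+n_j/2.
\end{align*}
These events are determined by the first $n_j$ observations.
The events $D_{01},\dots,D_{0K}$ are disjoint.
Indeed, let $k$ be the position of the first label 1.
If $k>n_0$, then $k$ determines $j$;
if $k\le K$, then at most one of the events $A_{kj}$ occurs.

Under an exchangeable distribution, $b_j:=\Prob(B_{kj}\cap G)$ does not depend on $k$,
since transposing two observations outside the block preserves $G$.
Together with \eqref{eq:fraction}, this gives
\begin{equation}\label{eq:weights}
  \Prob(D_{hj})=d_{hj}b_j,
  \qquad h=0,\dots,K.
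\end{equation}
Set $S_0:=1$, let
\begin{equation}\label{eq:increment}
  S_n-S_{n-1}
  :=
  d_{0j}\left(\frac{1_{D_{ij}}}{d_{ij}}-\frac{1_{D_{i-1,j}}}{d_{i-1,j}}\right)
  \qquad\text{if }n=t_{ij}:=n_j+i,
\end{equation}
and let $S_n:=S_{n-1}$ at all other steps.
(The steps $t_{ij}$ are distinct.)
Outside $\bigcup_jD_{0j}$ the process is identically 1.
On $D_{0j}$ it changes only at the steps $t_{1j},\dots,t_{Kj}$,
and $S_{t_{ij}}=1_{D_{ij}}d_{0j}/d_{ij}$.
In particular, $S$ is nonnegative.

Let $\GGG_n$ be generated by the events $D_{hj}$, $0\le h\le K$, with $n_j+h\le n$.
The process $S$ is adapted to this filtration.
For $n=t_{ij}$, the event $D_{i-1,j}$ is an atom of $\GGG_{n-1}$,
since each generator either contains it or is disjoint from it.
The increment \eqref{eq:increment} vanishes outside this atom
and has mean zero by \eqref{eq:weights}.
Thus $S$ is a martingale in $(\GGG_n)$, and so in its own filtration,
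under every exchangeable distribution.

On $B_{ij}\cap A_{ij}$ we have $S_{t_{ij}}=s_{ij}:=d_{0j}/d_{ij}$.
As $\gamma_i\le d_{ij}\le2\gamma_i$ and $n_j/2\le d_{0j}\le n_j$,
\begin{equation}\label{eq:size}
  Kn_0\le\frac{n_j}{4\gamma_i}\le s_{ij}\le\frac{n_j}{\gamma_i}\le4^KKn_0.
\end{equation}

Now let $C$ be a concept process and $L$ a label process.
Let $Q_i$ be the distribution under which the objects are independent fair bits,
the $i$th label is 1, and all other labels are 0.
It is label-conditional exchangeable, and $Q_i(B_{ij})=1$.
The probability $q:=Q_i(G)$ does not depend on $i$,
and $q\to1$ by the law of large numbers.
By \eqref{eq:fraction}, $Q_i(A_{ij})=q\gamma_i$.
Put $Q_{ij}:=Q_i(\cdot\mid A_{ij})$ and
\[
  m_j:=n_j+K,
  \qquad
  \mu_i:=\frac{2.1}{Kq\gamma_i},
  \qquad
  \lambda_j:=\frac{2.1\,e\,m_j}{Kq}.
\]

Fix $i$.
Since the $A_{ij}$ are disjoint and $C$ is valid under $Q_i$,
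\[
  \sum_jq\gamma_i\,Q_{ij}(C_{t_{ij}}\ge\mu_i)
  \le Q_i(\exists n:C_n\ge\mu_i)
  \le\frac1{\mu_i},
\]
that is,
\begin{equation}\label{eq:rows}
  \frac1K\sum_jQ_{ij}(C_{t_{ij}}\ge\mu_i)\le\frac1{2.1}.
\end{equation}

Next fix $j$.
Since $L$ is label-invariant,
\eqref{eq:fraction} applies to $E=B_{ij}\cap\{L_{t_{ij}}\ge\lambda_j\}$ and gives
\[
  q\,Q_{ij}(L_{t_{ij}}\ge\lambda_j)
  =Q_i\bigl(G\cap\{L_{t_{ij}}\ge\lambda_j\}\bigr)
  \le Q_i(L_{t_{ij}}\ge\lambda_j).
\]
Consider the IID distribution under which the object is a fair bit
and the label, independently of it, is 1 with probability $1/m_j$.
For each $i$, the first $m_j$ labels are those prescribed by $Q_i$ with probability
\[
  \frac1{m_j}\left(1-\frac1{m_j}\right)^{m_j-1}\ge\frac1{e\,m_j}.
\]
These $K$ events are disjoint,
and given the $i$th of them the first $m_j$ observations are distributed as under $Q_i$.
As $t_{ij}\le m_j$, the validity of $L$ under this IID distribution implies
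\[
  \sum_i\frac{q}{e\,m_j}\,Q_{ij}(L_{t_{ij}}\ge\lambda_j)\le\frac1{\lambda_j},
\]
that is,
\begin{equation}\label{eq:columns}
  \frac1K\sum_iQ_{ij}(L_{t_{ij}}\ge\lambda_j)\le\frac1{2.1}.
\end{equation}

Average \eqref{eq:rows} over $i$ and \eqref{eq:columns} over $j$, and add the results.
Since $2/2.1<1$, there is a pair $(i,j)$ for which, with positive $Q_{ij}$-probability,
both $C_n<\mu_i$ and $L_n<\lambda_j$ at $n=t_{ij}$.
So with positive $Q_i$-probability we have $S_n=s_{ij}$ and, by \eqref{eq:size},
\[
  C_nL_n
  <\frac{4.41\,e\,m_j}{K^2q^2\gamma_i}
  \le\bigl(17.64\,e+o(1)\bigr)\frac{s_{ij}}{K^2}.
\]
Also by \eqref{eq:size}, $s_{ij}\to\infty$ and $\ln s_{ij}\le(\ln4+o(1))K$.
Finally, $17.64\,e\ln^24<93$.
None of the $o(1)$ terms depends on $C$ or $L$,
so any sufficiently large $K$ gives the required martingale.

\section{Proof of Proposition~\protect\ref{prop:feedback}}
\label{app:feedback}

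Let $\EEE_n$ be the $\sigma$-algebra of events that are determined by $Z_1,Z_2,\dots$
and invariant under all permutations of the first $n$ observations.
We show by forward induction that $W_n$ is uniform and independent of $\EEE_n$.
(Without feedback, this independence is contained in the backward argument
of \cite[Appendix~A]{Vovk:shift}; see also \cite[Theorem~1]{Lardy}.)
There is nothing to prove for $n=0$.

Fix a value $w$ of $W_{n-1}$, and with it the two conformity measures for step $n$.
Fix also $z_1,\dots,z_n$.
If these observations are ordered with $z_i$ last,
then $(P_n,P'_n)$ is uniform in a rectangle $I_i\times I'_{y_i}$.
The rectangle does not depend on the order of the other observations,
and its second side depends on $i$ only through $y_i$.
By \eqref{eq:P}, the uniform distributions on $I_i$, averaged over $i$ in one class,
give the uniform distribution on $[0,1]$.
By \eqref{eq:P-prime}, so do the uniform distributions on $I'_y$,
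averaged with the class frequencies as weights.
Hence $(P_n,P'_n)$ is uniform in $[0,1]^2$ when the ordering is uniformly random.

Let $h$ be a bounded measurable function on $[0,1]^{2n}$,
and let $\tilde h(w,z_1,\dots,z_n)$ be the mean of $h(w,\cdot,\cdot)$ over $I_n\times I'_{y_n}$.
The function $\tilde h$ is jointly measurable and symmetric in $z_1,\dots,z_{n-1}$.
For $E\in\EEE_n\subseteq\EEE_{n-1}$,
\begin{align*}
  \Expect\bigl(1_Eh(W_n)\bigr)
  &=\Expect\bigl(1_E\tilde h(W_{n-1},Z_1,\dots,Z_n)\bigr)\\
  &=\int_{[0,1]^{2n-2}}\Expect\bigl(1_E\tilde h(w,Z_1,\dots,Z_n)\bigr)\dd w
  =\Prob(E)\int_{[0,1]^{2n}}h.
\end{align*}
The first equality integrates out $\tau_n$ and $\tau'_n$,
and the second is the inductive hypothesis.
For the third, exchangeability and $E\in\EEE_n$ allow us to average $\tilde h$
over all orderings of $Z_1,\dots,Z_n$,
and by the previous paragraph this average is $\iint h(w,u,u')\dd u\dd u'$.
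This completes the induction.

\end{document}
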